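# Towards Truthful Fair Federated Learning: The Price of Self-Reported Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair federated learning methods such as FedMABA give more weight to clients that report larger losses, so clients gain by exaggerating. We determine how much fairness can survive this. In our setting there is one shared model and no payments. The server knows each loss function up to a private additive level, and clients minimize their expected loss and can lie at no cost.

Our main result is the exact worst-case regret for variance-penalized objectives in the limit of small disparities. It holds for smooth losses with a nondegenerate FedAvg solution and pairwise non-parallel client gradients. No equilibrium of any interactive protocol does better, and a one-round truthful mechanism attains it.

For least squares with a shared design and gradient norms in $[1/2,1]$, we also prove non-asymptotic bounds. There, the worst-case variance-penalized regret at bounded expected disparity vanishes if and only if a reweighted nuclear norm of the client gradients diverges. In dimension $d$ it remains $\Omega(1/d)$, however many clients take part.

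## I. Introduction

To reduce the disparity among its clients, a federated learning (FL) server must know who is doing badly. Gradients do not reveal this, because adding a constant to a loss leaves them unchanged. Fair FL methods therefore ask clients for their loss values [1]–[4].

Wang et al. [1] feed these values to a bandit allocator, FedMABA, in order to lower the variance of client performance. They close by noting that clients could falsify their losses to attract weight, and they leave this problem open.

Two repairs suggest themselves. In a large federation each report has little influence, and correlated reports can be checked against each other. We show that neither is sufficient. What matters is the spectrum of the client gradients. The server needs many cheap directions in model space along which it can cancel each client's influence on its own loss.

We consider one shared model, no payments, costless lies, and losses known up to their additive levels. Specifically, we:

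1. **Prove an impossibility theorem for the objective of FedMABA and for its KL surrogate.** Every shared-design least-squares federation with heterogeneous gradients has a small-disparity prior on which honest reports would remove almost all unfairness, while every equilibrium of every protocol gains almost nothing over FedAvg (Theorem 1).
2. **Find the exact price of self-reporting for variance-penalized objectives at small disparities.** The price is given by a semidefinite program. The lower bound covers smooth, possibly non-convex losses with a unique nondegenerate FedAvg solution. A truthful mechanism matches it when no two client gradients are parallel (Theorem 2).
3. **Give a black-box mechanism for bounded losses.** If the loss vectors have capacity $\kappa$ (Definition 3), any rule that reads $k$ random reports can be made exactly truthful by changing its output law by $O(k/\kappa)$ in total variation (Theorem 3).
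4. **Characterize when truthful fairness is asymptotically free** in variance-penalized, shared-design least squares with gradient norms in $[1/2,1]$. For bounded levels and balanced gradients, we also determine the rate up to a logarithm of the number of clients (Theorem 4).

## II. Related Work

**Fair federated learning.** AFL [2], q-FFL [3], TERM [4] and FedMABA [1] take reported losses at face value. Hu et al. [5] identified loss inflation as an attack, and avoid it by using normalized gradients in place of loss values. Trivedi et al. [6] bound the influence of clients that game fairness scores. Yashwanth et al. [7] test inflated participation thresholds experimentally and leave incentive compatibility open. Existing truthful training schemes use payments or client-specific noise [8], [9]. Neither tool is available in our setting.

**Mechanism design without money.** Our notion of truthfulness is known as impartiality [10], [11]. Separating those who report from those who are affected is the idea behind partition and jury mechanisms [11], [12].

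The closest work in learning is by Chen et al. [13]. They construct impartial mechanisms for linear regression and characterize them for one covariate. The linear part of our mechanisms moves the model orthogonally to the reporter's gradient, an idea found there and in Battaglini's work on cheap talk [14].

Kattwinkel et al. [15] characterize Bayesian incentive compatibility for two opposed agents and a binary decision. They show that correlation can hurt, in contrast to settings with payments [16]. To our knowledge, the optimal regret for many clients and a shared multidimensional model was not known.

**Techniques.** Our lower bounds adapt the integration-by-parts proof of the van Trees inequality [17]. The optimality of linear rules under Gaussian priors has a precedent in team decision theory [18]. The useful role of a long spectral tail resembles benign overfitting [19].

## III. Preliminaries and Metrics

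### A. Federated Learning with Private Loss Levels

There are $N\ge2$ clients and a compact model set $\mathcal W\subset\mathbb R^d$. We place the FedAvg model, which minimizes the average loss, at $0\in\mathcal W$. Client $i$ has loss
$$F_i(w)=c_i+f_i(w),\qquad f_i(0)=0 .$$
The continuous map $f=(f_1,\dots,f_N)$ is public. It is the information that exact, honest gradients supply. The *level* $c_i$ is known only to client $i$. Levels are measured from a known common constant, so they may be negative.

For $v\in\mathbb R^N$, let $\bar v$ be its mean. Put $P=I-\mathbf 1\mathbf 1^\top/N$ and $\operatorname{Var}(v)=\|Pv\|^2/N$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. When $f$ is differentiable at $0$, the matrix $A\in\mathbb R^{N\times d}$ has rows $a_i=\nabla f_i(0)$.

**Assumption 1 (Shared-Design Least Squares).** $\mathcal W$ is the unit ball, $f_i(w)=\langle a_i,w\rangle+\frac12\|w\|^2$, $\sum_i a_i=0$, and $A\ne0$.

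This describes linear regression with a common, whitened feature covariance. The level $c_i$ contains the client's label noise.

**Assumption 2 (Smooth Federation).** The point $0$ is interior to $\mathcal W$ and is the unique minimizer of $\bar f$. The map $f$ is $C^2$ near $0$, with $G=\nabla^2\bar f(0)\succ0$ and $A\neq0$.

Under either assumption, $PA=A$.

### B. Equilibria and Truthfulness

**Definition 1 (Protocol and Equilibrium).** A *protocol* is any communication game, possibly randomized and with many rounds, that ends in one model $\hat w\in\mathcal W$. The messages available to a client do not depend on its level. Given a common prior on $c$, an *equilibrium* is a Bayes–Nash equilibrium: no client $i$ can lower $\mathbb E f_i(\hat w)$ by changing its strategy. The protocol may depend on $f$ and on the prior.

**Definition 2 (Truthful Mechanism).** A *mechanism* maps a vector $c$ of reports from a product set to a random model $\hat w$. It is *truthful* if, for every $i$, the expectation $\mathbb E f_i(\hat w)$ does not depend on $c_i$.

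A client's level does not affect its preferences over models. Definition 2 is therefore equivalent to honesty being a best response to all reports of the others. Honest reporting is then an equilibrium under every prior on the report set, and we evaluate truthful mechanisms at that equilibrium.

### C. Fair Objectives and Regret

For an objective $\Phi:\mathbb R^N\to\mathbb R$, define
$$J_c(w)=\Phi(c+f(w)),\qquad R_c(w)=J_c(w)-\min_{\mathcal W}J_c .$$
Thus $R_c$ is the regret against a server that knows the levels. We consider two families of objectives.

A **homogeneous objective** has the form $\Phi(v)=\bar v+\Psi(v)$. Here $\Psi$ is convex, positively homogeneous, invariant under adding constants, and positive on non-constant vectors. Examples are the worst-client loss [2], and the objective and surrogate of [1] for $\rho>0$:
$$\bar v+\sqrt{\rho\operatorname{Var}(v)},\qquad \max\{p^\top v:\mathrm{KL}(p\,\|\,\mathbf 1/N)\le\rho\}. \tag{1}$$

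A **penalized objective** with weight $\lambda>0$ is a continuous $\Phi$ such that $\Phi(v)\ge\bar v$ and
$$\Phi(v)=\bar v+\tfrac\lambda2\operatorname{Var}(v)+o(\|v\|^2)\quad\text{as }v\to0 .$$
Examples are the penalized counterparts of (1), namely $\bar v+\frac\lambda2\operatorname{Var}(v)$ and the tilted loss $\lambda^{-1}\log(\frac1N\sum_ie^{\lambda v_i})$ of [4].

## IV. The Price of Self-Reported Losses

All proofs are in the Appendix.

### A. A Constraint on Every Equilibrium

**Lemma 1 (Score Identity).** *Suppose the prior has a density $p$ with an integrable weak gradient, and let $s=-\nabla p(c)/p(c)$. In every equilibrium of every protocol,*
$$\mathbb E[s_i\,f_i(\hat w)]=0\qquad\text{for all }i .$$

**Theorem 1 (FedAvg Cannot Be Uniformly Improved).** *Let Assumption 1 hold, and let $\Phi$ be a homogeneous objective. FedAvg satisfies $R_c(0)\le\Psi(c)$ for all $c$. For every $\eta\in(0,1)$ there is a prior under which every equilibrium of every protocol satisfies*
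$$\mathbb E R_c(\hat w)\ge(1-\eta)\,\mathbb E\Psi(c)>0 .$$

**Remark 1.** This prior has small disparities, and $Pc$ is concentrated near the range of $A$. For generic gradients and $N\gg d$, the other levels nearly determine $c_i$. Cross-checking still fails.

### B. The Exact Price

Under Assumption 2, define
$$Q=\tfrac N\lambda G+A^\top A,\qquad K=AQ^{-1/2},\qquad H=KK^\top .$$
To first order, a server that trusts the reports changes the losses by $-Hc$. Client $i$ therefore gains $H_{ii}$ per unit of exaggeration. The size of the smallest correction that cancels all these gains is
$$\theta=\min\big\{\|Y\|:\ Y\in\mathbb R^{d\times N},\ Y\mathbf 1=0,\ (KY)_{ii}=H_{ii}\ \text{for all }i\big\}. \tag{2}$$

**Theorem 2 (Exact Price at Small Disparities).** *Fix a federation satisfying Assumption 2, and a penalized objective with weight $\lambda$.*

*(a) For every $\eta>0$ there is a random vector $\xi$ with a density on $[-1,1]^N$ such that the following holds for all small enough $\delta>0$. Under the prior $c=\delta\xi$, every equilibrium of every protocol satisfies*
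$$\mathbb E R_c(\hat w)\ge(\theta^2-\eta)\,\tfrac\lambda2\,\mathbb E\operatorname{Var}(c).$$

*(b) If the $a_i$ are pairwise linearly independent, there are truthful mechanisms on $[-\delta,\delta]^N$ such that, uniformly in $c$ as $\delta\to0$,*
$$\mathbb E R_c(\hat w)\le\theta^2\,\tfrac\lambda2\operatorname{Var}(c)+o(\delta^2).$$

For FedAvg, the corresponding worst-case constant is $\|H\|$.

**Corollary 1 (Spectral Formula).** *Under Assumption 2,*
$$\frac{\|H\|}{d}\le\left(\frac{\operatorname{tr}H}{\operatorname{tr}H^{1/2}}\right)^2\le\theta^2\le\|H\| .$$
*The middle inequality is an equality if the diagonals of $H$ and $H^{1/2}$ are proportional. If all nonzero eigenvalues of $H$ are equal, then $\theta^2=\|H\|$.*

**Remark 2.** The mechanism in (b) uses one round and no prior. In the regime of Theorem 2, interaction, knowledge of the prior, and equilibria with lying therefore give no worst-case advantage. With a flat spectrum, ignoring the reports is already optimal. Adding clients cannot push the price below a $1/d$ fraction of FedAvg's.

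### C. Truthful Allocation by Juries and Decoys

The next mechanism needs no small disparities, smoothness or convexity.

**Definition 3 (Capacity).** The map $f$ *has capacity* $\kappa>0$ if there are $z_0\in\mathbb R^N$ and $M\in\mathbb R^{N\times N}$ such that
$$M_{ii}=\kappa/\sqrt N\ \text{ for all }i,\qquad z_0+Mr\in\operatorname{conv}f(\mathcal W)\ \text{ whenever }\|r\|\le1 .$$

Let $\mathcal A(S,c_S)$ be any rule, possibly randomized, that selects a model from the reports of a set $S$ of $k$ clients. For example, it may run FedMABA on these clients. Assume $|f_i|\le L$ on $\mathcal W$.

> **Algorithm 1: Juries and decoys**
>
> **Input:** reports $c$, rule $\mathcal A$, jury size $k$, and $(z_0,M)$.
>
> **Initialize:** $Z=(\sqrt N/\kappa)M$ and $q=2Lk/\kappa$.
>
> 1. Place the clients on a cycle in uniformly random order. The *juries* are the $N$ arcs of $k$ consecutive clients.
> 2. Call a jury $S$ *good* if $\|Z_{SS}-I\|_F\le\frac12$.
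> 3. For each good jury, set $w_S=\mathcal A(S,c_S)$. Let $\alpha_S\in\mathbb R^N$ be supported on $S$ and solve $(Z\alpha_S)_i=-f_i(w_S)$ for $i\in S$. For every other jury, set $w_S=0$ and $\alpha_S=0$.
> 4. Set $r=\frac{1-q}{q\kappa\sqrt N}\sum_S\alpha_S$.
>
> **Output:** with probability $1-q$, the model $w_S$ of a uniformly chosen jury. Otherwise, a *decoy*, which is a random model $w$ with $\mathbb Ef(w)=z_0+Mr$.

**Theorem 3 (Black-Box Truthfulness).** *Suppose that $|f_i|\le L$, that $f$ has capacity $\kappa$, and that $1\le k\le\min\{N,\kappa/(2L)\}$. Then Algorithm 1 is truthful on $\mathbb R^N$. For every $c$, its output law is within total variation $4Lk/\kappa$ of the law of $\mathcal A(S,c_S)$, where $S$ is a uniform $k$-subset.*

**Remark 3.** The first objective in (1) varies by at most $2L(1+\sqrt\rho)$ over $\mathcal W$. Truthfulness therefore adds at most $8(1+\sqrt\rho)L^2k/\kappa$ to the expected regret of the sampled rule.

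### D. When Truthful Fairness Is Free

Under Assumption 1, define
$$\kappa(A)=\min_{\substack{D\succeq0\text{ diagonal}\\ \operatorname{tr}D=N}}\frac{\|DA\|_*}{\sqrt N},\qquad \kappa_+(A)=\sqrt N\max_i\big[(AA^\top)^{1/2}\big]_{ii}.$$
Appendix E shows that $f$ has capacity $\kappa(A)$, and that
$$\tfrac12\le\kappa\le\sqrt{\min\{d,N\}},\qquad \sqrt N\min_i\big[(AA^\top)^{1/2}\big]_{ii}\le\kappa\le\frac{\|A\|_*}{\sqrt N}\le\kappa_+ . \tag{3}$$
Call $A$ *balanced* if the diagonal entries of $(AA^\top)^{1/2}$ are within a factor of two of one another. Then $\kappa$ and $\kappa_+$ both have order $\operatorname{tr}\Sigma^{1/2}$, where $\Sigma=A^\top A/N$ is the covariance of the client gradients.

The *price* of a class of priors is
$$\sup_{\text{prior}}\ \inf_{\text{protocol, equilibrium}}\mathbb ER_c(\hat w).$$
Let $\mathcal P_{\rm var}$ be the price of the priors with $\mathbb E\operatorname{Var}(c)\le1$. Let $\mathcal P_{\rm box}$ be the price of the priors on $[-\gamma,\gamma]^N$, where $\gamma=1/(2\lambda)$.

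**Theorem 4 (Non-Asymptotic Price).** *Let Assumption 1 hold with $\frac12\le\|a_i\|\le1$ for all $i$, and let $\Phi(v)=\bar v+\frac\lambda2\operatorname{Var}(v)$. There is a constant $C$, depending only on $\lambda$, such that*
$$\text{(a)}\quad\frac1{C\kappa^2}\le\mathcal P_{\rm var}\le\frac C{\sqrt\kappa},\qquad\qquad\text{(b)}\quad\frac1{C\kappa_+^2\log N}\le\mathcal P_{\rm box}\le\frac C{\kappa^2}.$$
*Both upper bounds are achieved by truthful mechanisms that do not use the prior.*

**Remark 4.** Along any sequence of such federations with $\lambda$ fixed, $\mathcal P_{\rm var}\to0$ if and only if $\kappa\to\infty$. By (3), $\mathcal P_{\rm var}\ge1/(Cd)$ for every $N$. For balanced $A$, part (b) is tight up to a factor $O(\log N)$.

## V. Examples

We evaluate the formulas on power-law spectra. These are calculations, not experiments.

Take Assumption 1 with $\lambda=1$, $d=2m$ and $N>d$ odd, and set
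$$a_i=\sqrt2\,\big(\sigma_j\cos(2\pi ij/N),\ \sigma_j\sin(2\pi ij/N)\big)_{j\le m}.$$
Here $\sigma_j^2\propto j^{-\beta}$, normalized so that $\|a_i\|=1$. The first two coordinates make the $a_i$ pairwise independent.

The matrix $AA^\top$ is circulant, so $H$, $H^{1/2}$ and $(AA^\top)^{1/2}$ have constant diagonals. The nonzero eigenvalues of $H$ are $\sigma_j^2/(1+\sigma_j^2)$, each repeated twice. Corollary 1 and (3) give $\kappa=2\sum_j\sigma_j$ and $\theta\asymp1/\kappa$. The orders as $d\to\infty$ are as follows.

| Decay | FedAvg constant $\lVert H\rVert$ | Optimal constant $\theta^2$ | $\mathcal P_{\rm var}\to0$ |
|---|---|---|---|
| $0\le\beta<1$ | $d^{\beta-1}$ | $1/d$ | yes |
| $\beta=1$ | $1/\log d$ | $(\log d)/d$ | yes |
| $1<\beta<2$ | $1$ | $d^{\beta-2}$ | yes |
| $\beta=2$ | $1$ | $1/\log^2d$ | yes |
| $\beta>2$ | $1$ | $1$ | no |

No entry depends on $N$. For $1<\beta\le2$, loss reports have substantial value and can be obtained truthfully at vanishing cost. For $\beta>2$, the cost stays bounded away from zero.

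## VI. Conclusion and Future Works

In the regimes studied here, the geometry of the client gradients determines the cost of self-reported losses. We found this cost exactly at small disparities, and we characterized when it vanishes in shared-design least squares.

Several limits remain. The remainder in Theorem 2 depends on the federation, and the exponents in Theorem 4(a) do not match. Our mechanisms make honesty weakly optimal for each client, and they do not address coalitions or falsified gradients. Our lower bounds assume that lying is free. Since the individual gains $H_{ii}$ can be small, audits or small lying costs may avoid these bounds.

## Appendix: Proofs

### A. Proof of Lemma 1

Fix equilibrium strategies, extending them arbitrarily to all real levels if necessary. Let $x_i(c)$ be the expectation of $f_i(\hat w)$ when the strategies are run at levels $c$. This function is bounded.

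Client $i$ may behave as if its level were $c_i+t$. The resulting expectation of $f_i(\hat w)$ is
$$\int x_i(c+te_i)\,p(c)\,dc=\int x_i(c)\,p(c-te_i)\,dc .$$
Since $p$ has an integrable weak gradient, its translates are differentiable in $L^1$. The displayed expression is therefore differentiable in $t$, and in equilibrium it is minimized at $t=0$. Hence $\int x_i\,\partial_ip=0$. Because $\nabla p=0$ almost everywhere on $\{p=0\}$, this is the claim. ∎

### B. Proof of Theorem 1

We have $J_c\ge\bar c$ and $J_c(0)=\bar c+\Psi(c)$, so $R_c(0)\le\Psi(c)$.

Let $\Pi$ be the orthogonal projection onto the range of $A$. Take the prior $p\propto e^{-U}$, where
$$U(c)=\Psi(\Pi c)/\delta+\|(P-\Pi)c\|/\delta^2+\delta|\bar c| .$$
The function $U$ is Lipschitz and grows at least linearly, so Lemma 1 applies with $s=\nabla U$. Under this prior, $\Pi c=\delta\zeta$, where the law of $\zeta$ does not depend on $\delta$. Also $\mathbb E\|(P-\Pi)c\|=O(\delta^2)$.

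Let $g$ be the gradient of $c\mapsto\Psi(\Pi c)$. It exists almost everywhere and lies in the range of $\Pi$. Since $f(w)=Aw+\frac12\|w\|^2\mathbf 1$,
$$s^\top f(w)=g^\top Aw/\delta+\tfrac\delta2\operatorname{sign}(\bar c)\|w\|^2 .$$
Lemma 1 gives $|\mathbb E\,g^\top A\hat w|\le\delta^2/2$. By convexity,
$$\Psi(\Pi c+A\hat w)\ge\Psi(\Pi c)+g^\top A\hat w .$$
Since $\Psi$ is Lipschitz and $\bar f\ge0$, we obtain, uniformly over protocols,
$$\mathbb E[J_c(\hat w)-\bar c]\ge\delta\,\mathbb E\Psi(\zeta)-O(\delta^2).$$

An informed server can choose $w=-\delta A^+\zeta$ when this point lies in $\mathcal W$, and $w=0$ otherwise. Here $A^+$ is the pseudoinverse. This gives
$$\mathbb E[\min J_c-\bar c]\le O(\delta^2)+\delta\,\mathbb E\big[\Psi(\zeta)\mathbb 1\{\delta\|A^+\zeta\|>1\}\big]=o(\delta).$$
Finally, $\mathbb E\Psi(c)=\delta\,\mathbb E\Psi(\zeta)+O(\delta^2)$ and $\mathbb E\Psi(\zeta)>0$. Taking $\delta$ small proves the theorem. ∎

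### C. Proofs of Corollary 1 and Theorem 2

**Duality.** The matrix $Y=K^\top$ is feasible in (2), so $\theta^2\le\|H\|$. Since $\|YP\|\le\|Y\|$, the number $\theta$ is also the least norm of a solution of $\operatorname{diag}(KYP)=\operatorname{diag}H$. Operator–nuclear norm duality gives
$$\theta=\max\{\operatorname{tr}(DH):\ D\text{ diagonal},\ \|PDK\|_*\le1\}. \tag{4}$$

Taking $D$ proportional to $I$ shows that $\theta\ge\theta_0:=\operatorname{tr}H/\operatorname{tr}H^{1/2}$. As $H$ has rank at most $d$, we have $\theta_0^2\ge\operatorname{tr}H/d\ge\|H\|/d$.

If the diagonals of $H$ and $H^{1/2}$ are proportional, then $Y=\theta_0K^\top(H^+)^{1/2}$ is feasible and has norm $\theta_0$. If the nonzero eigenvalues are equal, then $\theta_0^2=\|H\|$. This proves Corollary 1.

**Expansion of the regret.** Let $c\in[-\delta,\delta]^N$. All estimates below are uniform in $c$ and in the protocol.

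Compactness and Assumption 2 give constants $\mu,C>0$ such that, on $\mathcal W$,
$$\bar f(w)\ge\mu\|w\|^2,\qquad \|f(w)-Aw\|\le C\|w\|^2 .$$
Since $\Phi(v)\ge\bar v$ and $J_c(0)=\bar c+O(\delta^2)$,
$$R_c(w)\ge J_c(w)-J_c(0)\ge\mu\|w\|^2-O(\delta^2). \tag{5}$$
In particular, minimizers of $J_c$ have norm $O(\delta)$.

Put $e=Q^{1/2}w+K^\top c$. For $\|w\|\le\sqrt\delta$, Taylor expansion gives
$$J_c(w)=\bar c+\tfrac\lambda{2N}\big(c^\top(P-H)c+\|e\|^2\big)+o(\delta^2+\|w\|^2).$$
The vector $e$ vanishes at a point of $\mathcal W$ of norm $O(\delta)$. Therefore
$$R_c(w)=\tfrac\lambda{2N}\|e\|^2+o(\delta^2+\|w\|^2)\qquad\text{for }\|w\|\le\sqrt\delta . \tag{6}$$
Setting $w=0$ gives the FedAvg constant $\|H\|$.

**Part (a): the prior.** Let $D$ attain the maximum in (4). For small $\varepsilon>0$, put
$$\Gamma_0=(PDHDP)^{1/2},\qquad\Gamma=\Gamma_0+\varepsilon P+\varepsilon^{-1}(I-P).$$
We have $\operatorname{tr}\Gamma_0=\|PDK\|_*\le1$, and $\Gamma$ commutes with $P$. Hence
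$$\operatorname{tr}(P\Gamma)\le1+N\varepsilon,\qquad\operatorname{tr}(DHD\,\Gamma^{-1})\le1+\varepsilon\operatorname{tr}(DHD).$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to $1$ near $0$. Consider the density proportional to $e^{-t^2/2}\chi(t/T)^4$. Its score has a finite fourth moment, and its variance and Fisher information tend to $1$ as $T\to\infty$. Fix $T$ so that both are at most $1+\varepsilon$.

Let $\zeta$ have independent coordinates with this density. Set $\xi=\tau_0\Gamma^{1/2}\zeta$, with $\tau_0>0$ small enough that $\xi\in[-1,1]^N$. Put $c=\delta\xi$ and $\tau=\delta\tau_0$. Then $\mathbb E[sc^\top]=I$ and $\mathbb E\|s\|^4=O(\delta^{-4})$. Moreover,
$$N\,\mathbb E\operatorname{Var}(c)\le(1+O(\varepsilon))\tau^2,\qquad\mathbb E\|K^\top Ds\|^2\le(1+O(\varepsilon))\tau^{-2}. \tag{7}$$

**Part (a): the bound.** Fix this prior shape and let $\delta\to0$. We may assume $\mathbb ER_c(\hat w)\le\theta^2\frac\lambda2\mathbb E\operatorname{Var}(c)$, as otherwise there is nothing to prove. Evaluate $e$ at $w=\hat w$. By (5), both $\mathbb E\|\hat w\|^2$ and $\mathbb E\|e\|^2$ are $O(\delta^2)$.

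Since $\mathcal W$ is bounded, Hölder's inequality gives
$$\mathbb E\big[\|s\|\|\hat w\|^2\big]\le(\mathbb E\|s\|^4)^{1/4}(\mathbb E\|\hat w\|^{8/3})^{3/4}=O(\delta^{1/2}).$$
Lemma 1 says that $\mathbb E\,s^\top Df(\hat w)=0$, so $\mathbb E\,s^\top DA\hat w=o(1)$. Substituting $A\hat w=Ke-Hc$ yields
$$\mathbb E\,s^\top DKe=\operatorname{tr}(DH)+o(1)=\theta+o(1).$$

The event $\|\hat w\|>\sqrt\delta$ has probability $O(\delta)$. By Hölder's inequality, it contributes $O(\delta^{-1}\cdot\delta\cdot\delta^{1/4})=o(1)$ to the left side. Cauchy–Schwarz and (7) now give
$$\mathbb E\big[\|e\|^2\mathbb 1\{\|\hat w\|\le\sqrt\delta\}\big]\ge(\theta^2-O(\varepsilon)-o(1))\,\tau^2 .$$
Combine this with (6), (7) and $R_c\ge0$. Since $\mathbb E\operatorname{Var}(c)$ is a positive multiple of $\delta^2$, choosing $\varepsilon$ small and then $\delta$ small proves (a).

**Part (b): cancelling two orders.** Let $Y$ attain (2), and set $B=Q^{-1/2}(Y-K^\top)$. Then $AB=KY-H$ has zero diagonal.

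Let $T^{(i)}=B^\top\nabla^2f_i(0)B$. By pairwise independence, there are vectors $y_{ij}=y_{ji}$ with
$$\langle a_i,y_{ij}\rangle=-T^{(i)}_{ij},\qquad\langle a_j,y_{ij}\rangle=-T^{(j)}_{ij}.$$
For $i=j$ this is a single equation. Define
$$u(c)=Bc+\tfrac12\sum_{j,l}y_{jl}c_jc_l ,$$
which lies in $\mathcal W$ for small $\delta$. The second-order Taylor polynomial $z$ of $f\circ u$ is
$$z_i(c)=(ABc)_i+\tfrac12\sum_{j,l}\big(\langle a_i,y_{jl}\rangle+T^{(i)}_{jl}\big)c_jc_l .$$
By construction, $z_i$ does not depend on $c_i$. The remainder $\Delta(c)=z(c)-f(u(c))$ is uniformly $o(\delta^2)$.

**Part (b): exact truthfulness.** Let $V=\operatorname{span}f(\mathcal W)$. Derivatives of a $V$-valued map lie in $V$, so $\Delta(c)\in V$. Since $f(0)=0$, some points of $f(\mathcal W)$ are the vertices of a full-dimensional simplex in $V$. This simplex contains a ball of $V$, with center $z_0$ and radius $r_0>0$.

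Put $q=\delta^3+\sup_c\|\Delta(c)\|/r_0$, which is $o(\delta^2)$. With probability $1-q$, output $u(c)$. With probability $q$, draw from the lottery over the vertex models under which $f$ has mean
$$z_0+(1-q)\Delta(c)/q .$$
Then $\mathbb Ef(\hat w)=(1-q)z(c)+qz_0$, so the mechanism is truthful.

At $w=u(c)$ we have $e=Yc+O(\delta^2)$, and $\|Yc\|\le\theta\|Pc\|$. Equation (6) bounds the regret of this output by $\theta^2\frac\lambda2\operatorname{Var}(c)+o(\delta^2)$. The regret is bounded on $\mathcal W$, so the lottery adds $O(q)=o(\delta^2)$. ∎

### D. Proof of Theorem 3

**The algorithm is well defined.** For a good jury, $\|Z_{SS}^{-1}\|\le2$, so $\|\alpha_S\|\le2L\sqrt k$. Each client belongs to exactly $k$ juries. Hence
$$\Big\|\sum_S\alpha_S\Big\|^2\le k\sum_S\|\alpha_S\|^2\le4L^2k^2N=(q\kappa\sqrt N)^2 .$$
Thus $\|r\|\le1$, and the decoy exists.

**Truthfulness.** Condition on the cyclic order and on the random seeds of $\mathcal A$. Then
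$$\mathbb Ef(\hat w)=qz_0+\frac{1-q}N\sum_S\big(f(w_S)+Z\alpha_S\big).$$
In coordinate $i$, the terms with $i\in S$ vanish, and the other terms do not involve $c_i$.

**Distance.** For $\|r\|\le1$, both $z_0+Mr$ and $z_0-Mr$ lie in $[-L,L]^N$. Every row of $M$ therefore has norm at most $L$. The selected jury is a uniform $k$-subset, so
$$\mathbb E\|Z_{SS}-I\|_F^2=\frac{k(k-1)}{N(N-1)}\sum_{i\ne j}Z_{ij}^2\le\frac{k^2L^2}{\kappa^2}.$$
By Jensen's and Markov's inequalities, this jury fails to be good with probability at most $2kL/\kappa=q$. The output thus equals $\mathcal A(S,c_S)$ except with probability at most $2q$. ∎

### E. Proofs of (3) and Theorem 4

**Capacity.** By the minimax theorem,
$$\max_{\|B\|\le1}\min_i(AB)_{ii}=\min_{\substack{D\succeq0\text{ diagonal}\\ \operatorname{tr}D=1}}\|DA\|_*=\kappa/\sqrt N .$$
Taking $B=A^\top((AA^\top)^+)^{1/2}$ here, and $D=I$ in the definition of $\kappa$, gives the second chain in (3).

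The first chain uses the normalization $\frac12\le\|a_i\|\le1$ of Theorem 4, which we assume from now on. It follows from $\|A\|_*\le\sqrt{\min\{d,N\}}\,\|A\|_F$ and
$$\|DA\|_*\ge\|DA\|_F\ge\tfrac12\|D\mathbf 1\| . \tag{8}$$

After shrinking the columns of an optimal $B$, we have $\|B\|\le1$ and $(AB)_{ii}=\kappa/\sqrt N$ for all $i$. Every point of the unit ball is the mean of a lottery over two opposite unit vectors. Definition 3 therefore holds with $M=AB$ and $z_0=\frac12\mathbf 1$.

**The objective.** Put $m=A^\top c/N$, so that $\|m\|^2\le\operatorname{Var}(c)$. Up to a term independent of $w$,
$$J_c(w)=\tfrac12w^\top(I+\lambda\Sigma)w+\lambda\langle m,w\rangle .$$
Its minimizer $w^*(c)$ over $\mathcal W$ is odd and Lipschitz in $c$, and $R_c(w)\ge\frac12\|w-w^*\|^2$. On the open set $\{\lambda^2\operatorname{Var}(c)<1\}$ we have $w^*=-Q^{-1}A^\top c$. Also,
$$H_{ii}=a_i^\top Q^{-1}a_i\ge\frac{\lambda}{4N(1+\lambda)} .$$
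Implicit constants below depend only on $\lambda$.

**An inequality for both lower bounds.** Let $\tilde A=[A,\mathbf 1]$. Then $f(w)=\tilde A\varphi(w)$, where $\varphi(w)=(w,\frac12\|w\|^2)$ is $\sqrt2$-Lipschitz on $\mathcal W$.

Take an even prior to which Lemma 1 applies, and a diagonal matrix $D$. The score is odd, so $\mathbb E[(s^\top D\mathbf 1)\|w^*\|^2]=0$. Lemma 1 gives
$$-\mathbb E\,s^\top DAw^*=\mathbb E\,s^\top D\tilde A\big(\varphi(\hat w)-\varphi(w^*)\big).$$
By Cauchy–Schwarz,
$$\big(\mathbb E\,s^\top DAw^*\big)^2\le4\,\mathbb E\|\tilde A^\top Ds\|^2\cdot\mathbb ER_c(\hat w). \tag{9}$$

**Lower bound in (a).** Let $D$ attain $\kappa(A)$, and set $\Gamma_0=(D\tilde A\tilde A^\top D)^{1/2}$. By (8),
$$\operatorname{tr}\Gamma_0\le\|DA\|_*+\|D\mathbf 1\|\le3\kappa\sqrt N .$$
Take $c\sim\mathcal N(0,\Gamma)$, where
$$\Gamma=\frac v2\Big(\frac{\sqrt N}{3\kappa}\Gamma_0+I\Big) \tag{10}$$
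and $v=1/(2(1+\lambda)^2)$. Then $\mathbb E\operatorname{Var}(c)\le v\le1$, and
$$\mathbb E\|\tilde A^\top Ds\|^2=\operatorname{tr}(\Gamma_0^2\Gamma^{-1})\le18\kappa^2/v .$$

The function $c\mapsto\min_{\mathcal W}(w^\top Qw+2c^\top Aw)$ is concave and has gradient $2Aw^*$. Hence $\partial_i(Aw^*)_i\le0$ almost everywhere. This derivative equals $-H_{ii}$ on $\{\lambda^2\operatorname{Var}(c)<1\}$, an event of probability at least $\frac12$. Gaussian integration by parts gives
$$-\mathbb E\,s^\top DAw^*=-\sum_iD_{ii}\,\mathbb E\,\partial_i(Aw^*)_i\ge\frac\lambda{8(1+\lambda)} .$$
Now (9) gives $\mathbb ER_c(\hat w)=\Omega(\kappa^{-2})$.

**Lower bound in (b).** Use (10) with $D=I$, with $\kappa_+$ in place of $\kappa$, and with $v=\gamma^2/(8\log(4N))$. Here
$$\Gamma_0=(AA^\top)^{1/2}+\mathbf 1\mathbf 1^\top/\sqrt N ,$$
whose diagonal entries are at most $3\kappa_+/\sqrt N$. Therefore $\Gamma_{ii}\le v$ and $\operatorname{tr}(\Gamma_0^2\Gamma^{-1})\le18\kappa_+^2/v$. By a union bound, this Gaussian satisfies $\|c\|_\infty\le\gamma/2$ with probability at least $\frac12$.

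Multiply its density by $\chi(c)^2$, where $\chi(c)=\min\{1,(2-2\|c\|_\infty/\gamma)_+\}$, and normalize. The normalizing constant is at least $\frac12$. The result is an even Lipschitz density supported on the box, with score
$$s=\Gamma^{-1}c-2\nabla\chi/\chi .$$
Almost everywhere, $\nabla\chi$ is zero or is $\pm2/\gamma$ times a coordinate vector. It follows that
$$\mathbb E\|\tilde A^\top s\|^2\le72\kappa_+^2/v+128/\gamma^2=O(\kappa_+^2\log N).$$
On the box, $Aw^*=-Hc$. Hence $-\mathbb E\,s^\top Aw^*=\operatorname{tr}H\ge\lambda/(4(1+\lambda))$, and (9) gives the bound.

**Upper bound in (a).** Let $\mathcal A$ minimize $J_c$ with $m$ replaced by
$$\hat m=\frac1k\sum_{i\in S}a_i(c_i-\bar c_S),$$
where $\bar c_S$ is the mean report of the jury. To bound the error we may assume $\bar c=0$. Then
$$\|\hat m-m\|\le\Big\|\frac1k\sum_{i\in S}a_ic_i-m\Big\|+|\bar c_S| .$$
Each term has second moment at most $\operatorname{Var}(c)/k$. By strong convexity, the regret of $\mathcal A$ is at most $\lambda^2\|\hat m-m\|^2$. Its expected regret is therefore at most $4\lambda^2\operatorname{Var}(c)/k$.

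Every model has regret $O(1+\operatorname{Var}(c))$. Theorem 3 with $L=3/2$ and $k=\lceil\sqrt\kappa\,\rceil\le N$ gives expected regret $O((1+\operatorname{Var}(c))/\sqrt\kappa)$. If $k>\kappa/3$, then $\kappa$ is bounded by an absolute constant and FedAvg suffices.

**Upper bound in (b).** Write $\mathbb E_i,\mathbb E_j,\dots$ for averages over independent uniform client indices. On the box,
$$w^*=\mathbb E_iu_i,\qquad u_i=-NQ^{-1}a_ic_i,\qquad\|u_i\|\le\tfrac12 .$$
Let $b_j$ be column $j$ of $(\sqrt N/\kappa)B$, and put $Z_{ij}=\langle a_i,b_j\rangle$. Then $Z_{ii}=1$, and for all vectors $r$ and $u$,
$$\|\mathbb E_jr_jb_j\|^2\le\mathbb E_jr_j^2/\kappa^2,\qquad\mathbb E_j\langle u,b_j\rangle^2\le\|u\|^2/\kappa^2 . \tag{11}$$

Call a pair of functions $(y(c),t(c))\in\mathbb R^d\times\mathbb R$ *neutral* if $\langle a_i,y\rangle+t$ is independent of $c_i$ for every $i$. Sums of neutral pairs are neutral. We will build a neutral pair with $y$ close to $w^*$ and $t$ slightly above $\frac12\|y\|^2$.

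*A source of neutral pairs.* Let $S=(i_1,\dots,i_k)$ consist of $k\in\{2,3\}$ independent uniform indices. Call $S$ good if $\|Z_{SS}-I\|_F\le\frac12$. By (11) and Markov's inequality, $S$ fails to be good with probability $O(\kappa^{-2})$.

Given scalars $\tau_S$ that depend on $c$ only through $c_S$, put $\alpha_S=-\tau_SZ_{SS}^{-1}\mathbf 1$ for good $S$, and $\alpha_S=0$ otherwise. Define
$$y=\mathbb E_S\sum_{\ell=1}^k\alpha_{S,\ell}\,b_{i_\ell},\qquad t=\mathbb E_S\big[\tau_S\mathbb 1\{S\text{ good}\}\big]. \tag{12}$$
A tuple containing $i$ contributes zero to $\langle a_i,y\rangle+t$, so this pair is neutral. Moreover, $|\alpha_{S,\ell}|=O(|\tau_S|)$. By (11) and Jensen's inequality, $\|y\|=O((\mathbb E_S\tau_S^2)^{1/2}/\kappa)$.

*Three corrections.*

1. Put $y_1=-\mathbb E_j\langle a_j,u_j\rangle b_j$. The pair $(w^*+y_1,0)$ is neutral.
2. Apply (12) to $\tau_{jl}=\frac12\langle u_j,u_l\rangle$, obtaining $(y_2,t_2)$. These scalars are bounded, so $t_2=\frac12\|w^*\|^2+O(\kappa^{-2})$. After relabeling indices, $y_1+y_2=\mathbb E_{j,l}\,\omega_{jl}b_j$, where $\omega_{jl}=O(1)$ depends on $c$ only through $c_j$ and $c_l$. In particular, $\|y_1+y_2\|=O(1/\kappa)$.
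3. Apply (12) to $\tau_{ijl}=\langle u_i,b_j\rangle\omega_{jl}$, obtaining $(y_3,t_3)$. By (11), $\mathbb E_S\tau_S^2=O(\kappa^{-2})$, so $\|y_3\|=O(\kappa^{-2})$. Cauchy–Schwarz on the discarded tuples gives $t_3=\langle w^*,y_1+y_2\rangle+O(\kappa^{-2})$.

*The mechanism.* Let $\tilde w=w^*+y_1+y_2+y_3$. Uniformly on the box,
$$\tfrac12\|\tilde w\|^2=t_2+t_3+O(\kappa^{-2}).$$
Set $t=t_2+t_3+C_0\kappa^{-2}$, with a constant $C_0$ large enough that
$$0\le2t-\|\tilde w\|^2=O(\kappa^{-2}).$$
The pair $(\tilde w,t)$ is neutral. Fix a unit vector $u_0$, and output
$$\hat w=\tilde w\pm\sqrt{2t-\|\tilde w\|^2}\;u_0$$
with a uniformly random sign. Then $\mathbb Ef_i(\hat w)=\langle a_i,\tilde w\rangle+t$, so the mechanism is truthful.

Both outputs are within $O(1/\kappa)$ of $w^*$. Since $\|w^*\|\le\frac12$, they lie in $\mathcal W$ once $\kappa$ exceeds a constant. For smaller $\kappa$, FedAvg suffices. Finally, $w^*$ is the unconstrained minimizer of $J_c$, so
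$$R_c(\hat w)\le\tfrac{1+\lambda}2\|\hat w-w^*\|^2=O(\kappa^{-2}).\qquad∎$$
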